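\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fsup}{f^{\mathrm{sup}}}
\newcommand{\fsemi}{f^{\mathrm{semi}}}

\title{The Exact Price of Safety in Semi-supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a semi-supervised classifier must be at least as good as a given supervised classifier for every labeling of the objects, on all but a fraction $\delta$ of the ways to choose which $L$ labels are revealed. For $\delta=0$ and decreasing margin-based losses, Krijthe and Loog showed that this rules out improvement. We determine the smallest limiting loss that can be guaranteed, whichever supervised learner is given, for all $\delta$ from $o(L^{-1/2})$ down to exponentially small. Unless $\delta$ is exponentially small, the answer does not depend on it. For the error rate it is the mean of $3\eta-4\eta^2$, where $\eta$ is the local Bayes error. For the quadratic loss it is twice the Bayes loss, and for the logistic loss it grows without bound with the range of the scores. A convex program attains the limit, and unlabeled data are needed to do so. For arbitrary labelings we prove a finite sample guarantee with the optimal leading term $3\rho-2\rho^2$, where $\rho$ is the error of the best candidate labeling.
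\end{abstract}

\section{Introduction}

Unlabeled data can make a classifier worse as well as better \citep{Cozman2006}. This has led to a search for \emph{safe} semi-supervised methods, which come with a guarantee that they do not lose to the supervised classifier they replace. Such guarantees are known under assumptions on the labels \citep{Li2015}, for certain generative models \citep{Loog2016}, and asymptotically \citep{Sokolovska2008}. \citet{Krijthe2018} asked for a guarantee that makes no assumptions and holds on the dataset at hand. They proved that for decreasing margin-based losses no classifier that improves on the supervised one can have it. Their theorem does not say how much of this obstacle remains if the guarantee may fail on a minute fraction of datasets. That is the question we answer.

\subsection{Safety on the Dataset at Hand}

In the argument of \citet{Krijthe2018}, the harmful labeling is chosen after it is known which objects are labeled. In practice the labels exist first, and a random subset of them is revealed. We therefore call a learner \emph{$\delta$-safe} if, for every labeling, it is at least as good as the supervised learner for all but a fraction $\delta$ of the labeled subsets. The labeling is still arbitrary, the comparison is still between the two classifiers actually obtained, and no slack in the loss is allowed. The supervised learner uses all $L$ labels. Taking $\delta=0$ gives back pessimistic safety. Taking $\delta=L^{-2}$, say, ensures that with probability one the semi-supervised learner loses at only finitely many sample sizes.

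\subsection{The Price of Safety}

Returning the supervised classifier is always safe, so the issue is how good a safe learner can be when the supervised classifier is poor. Without the safety requirement, the Bayes loss can be reached in the limit. We define the \emph{price of safety} as the limiting loss that can still be guaranteed with the requirement in place, whichever supervised learner has to be matched.

This price has an explicit formula. Every score implies a class probability, or responsibility, for which that score is optimal. The labeled data tell us the local frequency of each class, and the unlabeled data tell us the local average of the implied responsibilities. A mismatch between the two can be corrected safely. If they match, the variation in the scores could be either knowledge or noise, and there are supervised learners for which a safe method must leave it alone. The resulting law resembles the nearest neighbor risk of \citet{Cover1967}.

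\subsection{Outline}

The main result is that this description is exact (Theorems~\ref{thm:lower} and~\ref{thm:upper}). One consequence is that on noisy problems safety can be incompatible with consistency. Another is that on noise-free problems unlabeled data allow any supervised learner to be repaired safely and completely.

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:limits} proves the lower bound and shows that it applies to linear classifiers with a convex regularizer. Section~\ref{sec:possible} constructs a learner that attains it and shows that unlabeled data are necessary. Section~\ref{sec:arbitrary} removes the distribution altogether and gives matching bounds on the error rate for arbitrary labelings. Section~\ref{sec:examples} evaluates the price for the usual losses, and Section~\ref{sec:discussion} discusses earlier work and the scope of the results.

\section{Preliminaries}\label{sec:prelim}

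There are $N=L+U$ objects $x_1,\dots,x_N\in\mathbb{R}^d$ with a labeling $y\in\{-1,+1\}^N$. A uniformly random set $S$ of $L$ indices is labeled. The \emph{observed data} are the objects, $S$ and $y_S$.

Scores lie in an interval $[-B,B]$, on which the loss $\phi$ is nonnegative, continuous, convex and strictly decreasing. For the hinge, absolute and quadratic losses we take $B=1$, since clipping scores to $[-1,1]$ never increases these losses. For the logistic and exponential losses $B$ is arbitrary. The choice $\phi(s)=(1-s)/2$ with $B=1$ gives the error rate, where a fractional score is a randomized prediction. We write
\[
\Delta=\phi(-B)-\phi(B),\qquad \ell(s,q)=q\,\phi(s)+(1-q)\,\phi(-s).
\]
For scores $f\in[-B,B]^N$ and responsibilities $q\in[0,1]^N$, the loss on the labeled and unlabeled objects is $R(f,q)=\frac1N\sum_i\ell(f_i,q_i)$. We identify a labeling with its hard responsibilities, so that $R(f,y)=\frac1N\sum_i\phi(y_if_i)$. Let $b(+1|q)=q$ and $b(-1|q)=1-q$, and let $\kl(q,q')$ be the relative entropy of $b(\cdot|q)$ with respect to $b(\cdot|q')$. Logarithms are natural.

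\subsection{Safe Learners}

A \emph{supervised learner} builds a score function from the labeled pairs alone. Its scores on the $N$ objects form the vector $\fsup$. A \emph{semi-supervised learner} computes $\fsemi\in[-B,B]^N$ from the observed data. It may be randomized and may be tailored to the supervised learner.

\begin{definition}
A semi-supervised learner is $\delta$-safe for a supervised learner if, for all objects and all labelings $y$,
\[
\PP\big(R(\fsemi,y)>R(\fsup,y)\big)\le\delta,
\]
where the probability is over $S$ and the randomization of the learner.
\end{definition}

By averaging, the same bound holds when the objects and labels are random and independent of $S$. If $\fsup_i=y_iB$ on $S$, a $0$-safe learner must return $\fsup$. To see this, follow \citet{Krijthe2018} and label each unlabeled object against the direction in which its score was moved.

Safety involves no distribution. To measure how good a safe learner is, we draw the pairs $(x_i,y_i)$ independently from a distribution $P$, with $\eta(x)=P(Y=+1|X=x)$, and let $L\to\infty$ with
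\begin{equation}\label{eq:regime}
U/L\to\infty,\qquad \delta_L\sqrt L\to0,\qquad \tfrac1L\log(1/\delta_L)\to r\in[0,\infty).
\end{equation}
Both $\delta_L=1/L$ and $\delta_L=\exp(-L^{0.99})$ have $r=0$.

\subsection{Implied Responsibilities}

Let $\Gamma(q)$ be the set of minimizers of $\ell(\cdot,q)$ on $[-B,B]$. In particular $\Gamma(0)=\{-B\}$ and $\Gamma(1)=\{B\}$. If $\phi$ is differentiable, an interior score $s$ belongs to $\Gamma(q)$ exactly when $q$ is the responsibility found by \citet{Krijthe2018},
\begin{equation}\label{eq:resp}
q(s)=\frac{\phi'(-s)}{\phi'(s)+\phi'(-s)}.
\end{equation}

\begin{definition}
For $\eta,m\in[0,1]$, let
\[
\psi(\eta,m)=\max\big\{\E\,\ell(F,\eta)\;:\;F\in\Gamma(Q),\ \E Q=m\big\},
\]
where the maximum is over the laws of a random responsibility $Q$ and a random score $F$. For $r\ge0$, let
\[
\Psi_r(P)=\sup\big\{\E\,\psi(\eta(X),m(X))\;:\;\E\kl(\eta(X),m(X))\le r\big\},
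\]
where the supremum is over measurable $m:\mathbb{R}^d\to[0,1]$.
\end{definition}

Thus $\psi(\eta,m)$ is the worst loss of scores that are independent of the labels and whose implied responsibilities average to $m$. Note that $\Psi_0(P)=\E\,\psi(\eta(X),\eta(X))$.

The function $\psi(\eta,\cdot)$ is the upper boundary of the convex hull of the compact planar set $\{(q,\ell(s,\eta)):s\in\Gamma(q)\}$. It is therefore concave and continuous, and the maximum is attained by a law on at most two pairs $(Q,F)$. If the two pairs share a responsibility or a score, one pair suffices, because $\{q:s\in\Gamma(q)\}$ is an interval. We always choose an optimal law on as few pairs as possible. Since $\psi$ is $\Delta$-Lipschitz in $\eta$, it is uniformly continuous on $[0,1]^2$.

\section{Limits of Safety with High Probability}\label{sec:limits}

We construct a supervised learner that fits noise under $P$, although each of its outputs would have been optimal under some other law of the labels. A safe learner has to respect all these alternatives. We first show what this means for one alternative and then add up their effects.

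\subsection{Changing Optimal Scores}

\begin{lemma}\label{lem:change}
For every $\varepsilon>0$ the following holds once $N$ is large enough. Let the labels be independent with $\PP(y_i=+1)=q_i$, let $a_i\in\Gamma(q_i)$ for all $i$, and let $\|f-a\|_1\ge\varepsilon N$. Then $\PP(R(f,y)>R(a,y))\ge1/3$.
\end{lemma}

\begin{proof}
The variables $D_i=\phi(y_if_i)-\phi(y_ia_i)$ are independent, have nonnegative means and satisfy $|D_i|\le\Delta$. Let $\mu$ and $V$ be the mean and variance of their sum. At least $\varepsilon N/(4B)$ indices have $|f_i-a_i|\ge\varepsilon/2$. As $\phi$ is continuous and strictly decreasing, $|D_i|$ is bounded away from zero at these indices, whatever the label. Hence
\[
V+\Delta\mu\ge\sum_i\E D_i^2\ge cN
\]
for some $c>0$ depending only on $\phi$ and $\varepsilon$. By the Berry--Esseen theorem for bounded independent summands, $\PP(\sum_iD_i>\mu)\ge\frac12-C\Delta/\sqrt V$ with an absolute constant $C$. This proves the claim if $V\ge(6C\Delta)^2$. Otherwise $V$ is bounded and $\mu$ grows linearly in $N$, so the claim follows from Chebyshev's inequality.
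\end{proof}

\subsection{A Learner That Is Hard to Refute}

Fix a law for the objects. Under $\PP_0$, the labels are independent given the objects, with probabilities $\eta(x_i)$. Let $\Theta$ be a finite set of alternatives with a prior $\nu$ of full support. Each $\theta\in\Theta$ specifies other label probabilities and so defines a law $\PP_\theta$. Write $p_0$ and $p_\theta$ for the probability of the observed labels $y_S$, given the objects and $S$, and put $p_\nu=\sum_\theta\nu(\theta)p_\theta$.

Draw independent exponential variables $T_\theta$ with rates $\nu(\theta)$, and consider the penalized maximum likelihood rule
\begin{equation}\label{eq:rule}
\hat\theta=\argmin_{\theta\in\Theta}\;\big(\log T_\theta-\log p_\theta\big).
\end{equation}
Given data with $p_\nu>0$, the variables $T_\theta\,p_\nu/p_\theta$ are independent exponentials whose rates are the posterior probabilities. So, averaged over $T$, the estimate $\hat\theta$ is a draw from the posterior, and $Z=T_{\hat\theta}\,p_\nu/p_{\hat\theta}$ is a standard exponential. We will eventually fix $T$, which makes the rule deterministic and fully known to the semi-supervised learner.

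The next lemma says that an event which is very rare whenever $\hat\theta$ is correct is also rare under $\PP_0$. All its ingredients may depend on $L$.

\begin{lemma}\label{lem:transfer}
Let $a_L$, $\Lambda_L$ and $\beta_L$ be constants with $\beta_L\Lambda_L\sqrt L\to0$. Suppose that under $\PP_0$, with $T$ random,
\begin{itemize}
\item[(a)] $\big(\log(p_{\hat\theta}/p_\nu)-a_L\big)/\sqrt L$ is bounded in probability, and
\item[(b)] $p_0\le\Lambda_L\,p_\nu$ with probability tending to one.
\end{itemize}
Then there are functions $\zeta_L(T)\ge0$ with $\E\,\zeta_L(T)\to0$ and the following property. For fixed $T$, let $E$ be an event determined by the observed data and independent randomization. If $\PP_\theta(E,\ \hat\theta=\theta)\le\beta_L$ for every $\theta$, then $\PP_0(E)\le\zeta_L(T)$.
\end{lemma}

\begin{proof}
Choose $t=t_L\to\infty$ so slowly that $t^2\beta_L\Lambda_L\sqrt L\to0$. Let $A$ be the event that
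\[
|\log(p_{\hat\theta}/p_\nu)-a_L|\le t\sqrt L,\qquad 1/t\le Z\le t,\qquad p_0\le\Lambda_L\,p_\nu.
\]
Averaged over $T$, its $\PP_0$-probability tends to one. On $A$ we have
\[
\hat\theta\in W=\{\theta:|\log T_\theta-a_L|\le2t\sqrt L\}
\qquad\text{and}\qquad
p_0\le\frac{t\Lambda_L}{T_{\hat\theta}}\,p_{\hat\theta}.
\]
For fixed $T$, the event $A$ is determined by the observed data. Changing measure separately for each value of $\hat\theta$ gives
\[
\PP_0(E)\le\PP_0(A^c)+\sum_{\theta\in W}\frac{t\Lambda_L}{T_\theta}\,\PP_\theta(E,\ \hat\theta=\theta)
\le\PP_0(A^c)+t\Lambda_L\beta_L\sum_{\theta\in W}\frac1{T_\theta}.
\]
Let $\zeta_L(T)$ be the last expression. The density of $T_\theta$ is at most $\nu(\theta)$, so
\[
\E\sum_{\theta\in W}\frac1{T_\theta}\le\sum_\theta\nu(\theta)\int_{|\log u-a_L|\le2t\sqrt L}\frac{du}{u}=4t\sqrt L.
\]
Hence $\E\,\zeta_L(T)\le o(1)+4t^2\beta_L\Lambda_L\sqrt L\to0$.
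\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:regime}, and let the law of $X$ under $P$ have no atoms. For every $\varepsilon>0$ there is a sequence of supervised learners such that every sequence of $\delta_L$-safe learners satisfies
\[
\tfrac1N\|\fsemi-\fsup\|_1\to0\ \text{ in probability}
\qquad\text{and}\qquad
\liminf_{L\to\infty}\E R(\fsemi,y)\ge\Psi_r(P)-\varepsilon.
\]
This holds even if the semi-supervised learners know $P$.
\end{theorem}

\begin{proof}
\emph{Choice of $m$.} If $r=0$, let $m=\eta$. If $r>0$, choose $m$ with finitely many values, all in $(0,1)$, such that
\[
\E\kl(\eta,m)<r\qquad\text{and}\qquad\E\,\psi(\eta,m)\ge\Psi_r(P)-\varepsilon.
\]
To obtain it, start from a nearly optimal function. Move it slightly towards $\eta$, then by a much smaller amount towards $1/2$, and round it to a fine grid. Convexity of $\kl$ makes the constraint strict after the first two steps. Continuity of $\kl$ away from $m\in\{0,1\}$ keeps it strict after the third. Uniform continuity of $\psi$ controls the objective.

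\emph{The supervised learner.} For each $L$, partition $\mathbb{R}^d$ into finitely many cells of positive probability at most $N^{-3}$. Do so in such a way that, up to null sets, $\eta$ varies by at most $L^{-2}$ on each cell and, if $r>0$, $m$ is constant on each cell. Let $\eta_c$ and $m_c$ be the means of $\eta$ and $m$ on cell $c$. With probability at least $1-1/N$, the objects lie in distinct cells.

Let $\nu$ be the law of $\theta=(Q_c,F_c)_c$, where the pairs are independent and $(Q_c,F_c)$ has an optimal law for $\psi(\eta_c,m_c)$. Under $\PP_\theta$, an object in cell $c$ is positive with probability $Q_c$. Suppose the labeled objects lie in distinct cells and $p_\nu>0$. The learner computes $\hat\theta=(\hat Q_c,\hat F_c)_c$ by \eqref{eq:rule}. It assigns the score $y_iB$ to the cell of each labeled object $i$, and $\hat F_c$ to every other cell $c$. On other samples its output is arbitrary.

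\emph{Conditions of Lemma~\ref{lem:transfer}.} When the cells $c_i$ of the labeled objects are distinct, $p_\nu=\prod_{i\in S}b(y_i|m_{c_i})$ and the posterior factorizes over cells. On this event $\log(p_{\hat\theta}/p_\nu)$ can be coupled to equal a sum of $L$ independent copies of
\[
\log b(Y|Q)-\log b(Y|m_c).
\]
Here $c$ is the cell of $X$, the label $Y$ has parameter $\eta_c$ given $c$, and $Q$ is drawn from the posterior of $Q_c$ given $Y$. If $Y$ had parameter $m_c$, it would have parameter $Q$ given $Q$. Each of the two logarithms would then have second moment at most $2\max_{0<u\le1}u\log^2u<2$. For $r=0$ this is the actual law. For $r>0$ the actual law has a density with respect to it that is bounded uniformly in $L$. Chebyshev's inequality now gives (a).

For $r=0$, the laws $p_0$ and $\prod_{i\in S}b(y_i|m_{c_i})$ of the observed labels are within total variation distance $1/L$. The first exceeds twice the second with $\PP_0$-probability at most $2/L$, so (b) holds with $\Lambda_L=2$. For $r>0$, the law of large numbers gives (b) with $\Lambda_L=e^{r'L}$, where $\E\kl(\eta,m)<r'<r$. In both cases \eqref{eq:regime} allows us to take $\beta_L=3\delta_L$.

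\emph{Choice of $T$.} On cells without labeled objects the posterior equals the prior. Since $U/N\to1$, the expected loss of $\fsup$ under $P$, averaged over $T$, tends to $\E\,\psi(\eta,m)$. The loss is bounded and $\zeta_L(T)\to0$ in probability. We can therefore fix $T$ for each $L$ so that
\[
\zeta_L(T)\to0\qquad\text{and}\qquad\liminf\E R(\fsup,y)\ge\Psi_r(P)-\varepsilon.
\]
Discarding a null set of $T$, we may also assume that \eqref{eq:rule} has no ties when $p_\nu>0$.

\emph{Safe learners.} Fix $\varepsilon'>0$. Let $E$ be the event that all objects lie in distinct cells and $\|\fsemi-\fsup\|_1\ge\varepsilon'N$. Under $\PP_\theta$, condition on observed data and randomization for which $E$ holds and $\hat\theta=\theta$. The unobserved labels are then independent with parameters $Q_{c_i}$. Every coordinate of $\fsup$, including those in $S$, is optimal for the conditional law of its label. By Lemma~\ref{lem:change}, for large $L$ the semi-supervised learner loses with conditional probability at least $1/3$.

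Safety therefore implies $\PP_\theta(E,\ \hat\theta=\theta)\le3\delta_L$ for every $\theta$, and Lemma~\ref{lem:transfer} gives $\PP_0(E)\to0$. This is the first claim. The second follows because $\phi$ is bounded and uniformly continuous.
\end{proof}

The learner in this proof can be expressed within the framework of \citet{Krijthe2018}.

\begin{proposition}\label{prop:erm}
Suppose the left derivative of $\phi$ at $B$ is negative, as for the logistic, exponential, hinge and absolute losses. Then Theorem~\ref{thm:lower} holds with linear supervised classifiers that minimize
\[
\sum_{i\in S}\phi\big(y_i\,\chi(x_i)^\top w\big)+\lambda\,\Omega(w).
\]
The feature map $\chi$, the constant $\lambda>0$ and the convex regularizer $\Omega$, which is finite on a polytope, do not depend on the data.
\end{proposition}

The proof is in the supplementary material.

\section{Possibilities for Safety with High Probability}\label{sec:possible}

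\subsection{An Optimal Safe Learner}

We use the minimax construction of \citet{Loog2016} and \citet{Krijthe2018}, with a smaller set of responsibilities. Partition the objects into $M$ cells without looking at $S$ or the labels. A clustering is one possibility. Cell $c$ contains $N_c$ objects, of which $L_c$ are labeled. Let $\hat\eta_c$ be the fraction of positives among those $L_c$ objects, or $0$ if there are none. Writing $\bar q_c$ for the average of $q$ over the objects in $c$, define
\[
\mathcal{K}=\Big\{q\in[0,1]^N:\ \sum_{c:\,L_c>0}L_c\kl(\hat\eta_c,\bar q_c)\le\log\frac1\delta+2M\log(L+1)\Big\}.
\]
This set is nonempty, compact and convex. The learner returns the minimum norm solution of the convex program
\begin{equation}\label{eq:minimax}
\min_{f\in[-B,B]^N}\ \max_{q\in\mathcal{K}}\ \big(R(f,q)-R(\fsup,q)\big).
\end{equation}
It uses the supervised learner only through the vector $\fsup$.

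For a guarantee under every $P$ we use a \emph{dyadic partition}. Its cells are the dyadic cubes of side $2^{-j}$ in $[-2^j,2^j)^d$ and the complement of that box, where $j\to\infty$ so slowly that $M\le\sqrt L$ for large $L$.

\begin{theorem}\label{thm:upper}
For every supervised learner, every partition and all $L$, $U$ and $\delta\in(0,1)$, the learner \eqref{eq:minimax} is $\delta$-safe. Under \eqref{eq:regime} and with the dyadic partition, it satisfies
\[
\limsup_{L\to\infty}\E R(\fsemi,y)\le\Psi_r(P)
\]
for every distribution $P$ and every sequence of supervised learners.
\end{theorem}

\begin{proof}
\emph{Safety.} Maclaurin's inequality states that, for $h_1,\dots,h_N\ge0$,
\begin{equation}\label{eq:maclaurin}
\E_S\prod_{i\in S}h_i\le\Big(\frac1N\sum_{i=1}^Nh_i\Big)^L.
\end{equation}
Fix $y$, let $\bar y_c$ be the fraction of positives in cell $c$, and let $c_i$ be the cell of object $i$. For any $u\in[0,1]^M$, the numbers $h_i=b(y_i|u_{c_i})/b(y_i|\bar y_{c_i})$ have average at most one. At $u=\hat\eta$ their product over $S$ equals $\exp\sum_cL_c\kl(\hat\eta_c,\bar y_c)$. The vector $\hat\eta$ takes at most $(L+1)^{2M}$ values, and summing \eqref{eq:maclaurin} over them gives
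\[
\E_S\exp\sum_cL_c\kl(\hat\eta_c,\bar y_c)\le(L+1)^{2M}.
\]
By Markov's inequality, $y\in\mathcal{K}$ with probability at least $1-\delta$. The value of \eqref{eq:minimax} is at most zero, since $\fsup$ is feasible. So $R(\fsemi,y)\le R(\fsup,y)$ whenever $y\in\mathcal{K}$.

\emph{Loss.} The objective in \eqref{eq:minimax} is continuous, convex in $f$ and affine in $q$, and both domains are compact and convex. By the minimax theorem \citep{Sion1958}, $\fsemi$ forms a saddle point with some $q\in\mathcal{K}$. Hence $\fsemi_i\in\Gamma(q_i)$ for every $i$. Let $\eta_c$ be the mean of $\eta$ on cell $c$ under $P$. Applying the definition of $\psi$ to a uniformly chosen object of the cell gives
\[
\sum_{i:\,c_i=c}\ell(\fsemi_i,\eta_c)\le N_c\,\psi(\eta_c,\bar q_c).
\]
Given the observed data, the unobserved labels have parameters $\eta(x_i)$. Therefore
\[
\E R(\fsemi,y)\le\E\sum_c\frac{N_c}N\,\psi(\eta_c,\bar q_c)+\Delta\,\E|\eta(X)-\eta_{c(X)}|+\Delta\frac LN.
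\]
The second term tends to zero by martingale convergence, and the third by \eqref{eq:regime}. Variance bounds and the Cauchy--Schwarz inequality show that each of
\[
\sum_c\Big|\frac{N_c}N-P(X\in c)\Big|,\qquad
\sum_c\Big|\frac{L_c}L-P(X\in c)\Big|,\qquad
\sum_c\frac{L_c}L|\hat\eta_c-\eta_c|
\]
has expectation at most $\sqrt{M/L}$. Let $\mu_L$ be the random law on $[0,1]^2$ with mass $L_c/L$ at $(\hat\eta_c,\bar q_c)$. We have shown that
\[
\E R(\fsemi,y)\le\E\int\psi\,d\mu_L+o(1),
\]
and that the first marginal of $\mu_L$ converges weakly, in probability, to the law of $\eta(X)$. Moreover, $q\in\mathcal{K}$ gives $\int\kl\,d\mu_L\le r+o(1)$ with a deterministic remainder.

Consider any deterministic sequence of laws with these last two properties, and let $(H,H')$ be distributed as one of its weak limit points. Then $H$ has the law of $\eta(X)$, and $\E\kl(H,H')\le r$ by lower semicontinuity. Replacing $H'$ by $\E[H'|H]$ does not increase $\E\kl$ and does not decrease $\E\,\psi$. So $\E\,\psi(H,H')\le\Psi_r(P)$. By compactness and continuity of $\psi$, it follows that $\PP(\int\psi\,d\mu_L>\Psi_r(P)+\varepsilon)\to0$ for every $\varepsilon>0$. As $\psi$ is bounded, this completes the proof.
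\end{proof}

Together the two theorems identify the price of safety.

\begin{corollary}\label{cor:price}
Under \eqref{eq:regime}, if the law of $X$ has no atoms,
\[
\sup_{\text{supervised learners}}\ \ \inf_{\delta_L\text{-safe learners}}\ \ \limsup_{L\to\infty}\ \E R(\fsemi,y)=\Psi_r(P).
\]
\end{corollary}

\subsection{The Role of the Unlabeled Data}

Could the gain in Theorem~\ref{thm:upper} be obtained from the labeled data alone? Call a learner \emph{inductive} if it builds one score function from the labeled pairs and a random seed, and applies it to every object. On the following noise-free problem, Theorem~\ref{thm:upper} with $r=0$ gives an error rate that tends to zero.

\begin{proposition}\label{prop:needed}
Let $X$ be uniform on $[0,1]$, let $Y=+1$, and let the loss be the error rate. If $U/L\to\infty$ and $\delta_L\to0$, there are supervised learners for which every sequence of $\delta_L$-safe inductive learners has expected error tending to one.
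\end{proposition}

\begin{proof}
Let $u(x)\in\mathbb{F}_2^{2L}$ consist of the first $2L$ binary digits of $x$. The supervised learner predicts $+1$ if $u(x)$ is in the span of the digit vectors of the positive examples, and $-1$ otherwise.

Consider an alternative problem. Draw a uniformly random subspace $V$ of dimension $L$. Independently, each object is an \emph{outlier} with probability $(LU)^{-1/2}$. Outliers are uniform on $[0,1]$, and other objects are uniform on $\{x:u(x)\in V\}$. An object is positive exactly when $u(x)\in V$.

Let $A$ be the event that no labeled object is an outlier and that their digit vectors are linearly independent. Since $\prod_{j\ge1}(1-2^{-j})>0.28$, we have $\PP(A)\ge1/4$ for large $L$. On $A$ the supervised learner makes no errors. Given $A$, the labeled sample is distributed as a sample from $P$ conditioned on linear independence, an event of probability at least $1-2^{-L}$.

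With probability tending to one there is an unlabeled outlier. The first of these is uniform on $[0,1]$ and independent of the labeled sample, and it is negative with probability $1-2^{-L}$. Given $A$, a safe learner must assign it the score $-1$ with probability at least $1-4\delta_L-o(1)$. An inductive learner then does the same for a fresh object under $P$, up to $o(1)$. Under $P$ that prediction is wrong.
\end{proof}

\section{Beyond a Fixed Distribution}\label{sec:arbitrary}

So far only the safety requirement was pessimistic. We now ask that the performance guarantee hold for every labeling too. We treat the error rate $\err(f,y)=\|f-y\|_1/(2N)$, which is a metric on $[-1,1]^N$.

Fix the objects and a nonempty set $\mathcal{G}\subseteq\{-1,+1\}^N$ of candidate labelings, which may depend on them. Examples are the labelings that are constant on clusters, and the low-density separators of \citet{Li2015}. Let $\rho(y)=\min_{g\in\mathcal{G}}\err(g,y)$, and let $g_y$ attain this minimum.

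\subsection{A Finite Sample Guarantee}

Two labelings at distance $\rho$ from a candidate can be $2\rho$ apart. The next lemma shows that labelings which the observed data leave in serious doubt are essentially at most $2\rho(1-\rho)$ apart, as if their deviations from the candidate were independent.

\begin{lemma}\label{lem:replica}
Draw $y$ from any prior $\pi$, and draw $y'$ independently from the posterior given $(S,y_S)$. Put $\bar\rho=\frac12(\err(g_y,y)+\err(g_y,y'))$. For $0<\gamma<1$,
\[
\PP\big(\err(y,y')>2\bar\rho(1-\bar\rho)+\gamma\big)\le2\sqrt{|\mathcal{G}|(L+1)}\;e^{-\gamma L/2}.
\]
\end{lemma}

\begin{proof}
Let $K=|\mathcal{G}|(L+1)$, and let $\pi_S$ be the law of $y_S$ given $S$. For $z\in\{-1,+1\}^S$, let $k_g(z)$ count the disagreements of $z$ with $g$. Then $u_S(z)=K^{-1}\sum_{g\in\mathcal{G}}\binom L{k_g(z)}^{-1}$ is a probability distribution. So, for any $t>0$, the event $\pi_S(y_S)<t\,u_S(y_S)$ has probability at most $t$. Outside it,
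\[
\frac1{\pi_S(y_S)}\le\frac Kt\binom Lk,\qquad k=k_{g_y}(y_S).
\]
Given $S$, the pair $(y,y')$ has probability $\pi(y)\pi(y')\mathbf{1}\{y_S=y'_S\}/\pi_S(y_S)$. The probability in the lemma is therefore at most
\begin{equation}\label{eq:pairs}
t+\frac Kt\,\max_{(y,y')}\ \E_S\Big[\mathbf{1}\{y_S=y'_S\}\binom Lk\Big],
\end{equation}
where the maximum is over fixed pairs with $D=\err(y,y')>2\bar\rho(1-\bar\rho)+\gamma$.

For such a pair, both labelings differ from $g_y$ on a fraction $\alpha=\bar\rho-D/2$ of the objects. Both agree with it on a fraction $\beta=1-\bar\rho-D/2$. For $0<v<1$ we have $\binom Lk\le v^{-k}(1-v)^{-(L-k)}$. Apply \eqref{eq:maclaurin} with $h_i=1/v$ on the first group, $h_i=1/(1-v)$ on the second, and $h_i=0$ elsewhere. The expectation in \eqref{eq:pairs} is at most
\[
\inf_{0<v<1}\Big(\frac\alpha v+\frac\beta{1-v}\Big)^L=\big(1-D+2\sqrt{\alpha\beta}\big)^L.
\]
Now $D>\gamma$, and
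\[
4\alpha\beta=4\bar\rho(1-\bar\rho)-2D+D^2<D^2-2\gamma\le(D-\gamma)^2.
\]
So the expectation is at most $(1-\gamma)^L\le e^{-\gamma L}$. Taking $t=\sqrt K\,e^{-\gamma L/2}$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:uniform}
Let $\delta\in(0,1)$ and $\varepsilon=\sqrt{\log(3|\mathcal{G}|(L+1)/\delta)/L}$. For every supervised learner there is a semi-supervised learner such that, for every labeling $y$, with probability at least $1-\delta$,
\begin{equation}\label{eq:uniform}
\err(\fsemi,y)\le\min\big\{\err(\fsup,y),\ 3\rho(y)-2\rho(y)^2+5\varepsilon\big\}.
\end{equation}
\end{theorem}

\begin{proof}
If $\varepsilon\ge1/5$, return $\fsup$. Otherwise let $\hat g$ be a candidate with the fewest errors on $S$. The learner will return either $\fsup$ or $\hat g$. Say that a choice \emph{fails} for $y$ if it violates \eqref{eq:uniform}. There are finitely many labelings, and finitely many rules that make the choice from $(S,y_S)$. By the minimax theorem for finite games, it suffices to find, for each prior $\pi$, a rule whose average failure probability is at most $\delta$.

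Let $u$ and $v$ be the posterior probabilities that $\fsup$ and $\hat g$ fail. Making the better choice fails with probability $\E\min(u,v)\le\sqrt{\E\,uv}$. With $y,y'$ as in Lemma~\ref{lem:replica}, $\E\,uv$ is the probability that $\fsup$ fails for $y$ and $\hat g$ fails for $y'$. We show that it is at most $\delta^2$.

For a fixed candidate and labeling, the error rate on $S$ deviates from that on all objects by more than $\varepsilon$ with probability at most $2e^{-2L\varepsilon^2}$ \citep{Hoeffding1963}. The pairs $(S,y)$ and $(S,y')$ have the same law. Combine this with Lemma~\ref{lem:replica} for $\gamma=4\varepsilon^2\le\varepsilon$. Outside an event of probability at most
\[
\big(4|\mathcal{G}|+2\sqrt{|\mathcal{G}|(L+1)}\big)e^{-2L\varepsilon^2}\le\delta^2,
\]
no candidate has such a deviation for $y$ or for $y'$, and $\err(y,y')\le2\bar\rho(1-\bar\rho)+\varepsilon$.

Suppose this is so, and write $\rho=\rho(y)$. Since $y_S=y'_S$,
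\[
|\bar\rho-\rho|\le\varepsilon\qquad\text{and}\qquad\err(\hat g,y')\le\min\{\rho,\rho(y')\}+2\varepsilon.
\]
Hence $\hat g$ can fail for $y'$ only if $\err(\fsup,y')<\err(\hat g,y')$. In that case
\[
\err(\fsup,y)\le\err(\fsup,y')+\err(y',y)\le(\rho+2\varepsilon)+\big(2\rho(1-\rho)+3\varepsilon\big),
\]
so $\fsup$ does not fail for $y$.
\end{proof}

\subsection{Optimality}

The leading term in \eqref{eq:uniform} cannot be lowered for any $\rho\le1/2$, even with a single candidate.

\begin{theorem}\label{thm:uniformlower}
Let $0<\rho\le1/2$ and $\varepsilon>0$, and suppose $U/L\to\infty$ and $\delta_L\sqrt L\to0$. Take $N$ distinct objects and $g=(-1,\dots,-1)$. For all large $L$ there is a supervised learner with the following property. For every $\delta_L$-safe learner, some labeling $y$ with $|\err(g,y)-\rho|\le\varepsilon$ satisfies
\[
\PP\big(\err(\fsemi,y)\ge3\rho-2\rho^2-\varepsilon\big)>\delta_L.
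\]
\end{theorem}

\begin{proof}
Under $\PP_0$, let the labels be independent and positive with probability $\rho$. We use two families of label probabilities, each with a product prior. In the first, $\theta_i=1/2$ with probability $2\rho$, and $\theta_i=0$ otherwise. In the second, $\theta'_i=1$ with probability $\rho$, and $\theta'_i=0$ otherwise. Let $\hat\theta$ and $\hat\theta'$ be given by \eqref{eq:rule}, with independent penalties $T$ and $T'$. Let $\hat y$ be the labeling that is positive where $\hat\theta'_i=1$.

For both families $p_\nu=p_0$, and the logarithm in condition (a) is a sum of $L$ bounded, independent and identically distributed terms. So Lemma~\ref{lem:transfer} applies with $\Lambda_L=1$ and $\beta_L=3\delta_L$. It provides functions $\zeta_L(T)$ and $\zeta'_L(T')$.

The supervised learner reproduces the labels on $S$. Elsewhere it predicts $+1$ if $\hat\theta_i=1/2$ and $\hat y_i=-1$, and it predicts $-1$ otherwise. Averaged over $T$ and $T'$, the coordinates of $\hat\theta$ and $\hat\theta'$ outside $S$ are independent draws from the priors. There $\fsup$ and $\hat y$ disagree with probability $\rho+2\rho(1-\rho)$. Hence the event
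\[
A=\big\{|\err(g,\hat y)-\rho|\le\varepsilon,\ \ \err(\fsup,\hat y)\ge3\rho-2\rho^2-\varepsilon/2\big\}
\]
has averaged probability tending to one. For large $L$, fix $T$ and $T'$ with $\PP_0(A)>\zeta_L(T)+\zeta'_L(T')$.

Take a $\delta_L$-safe learner, and let $E=\{\err(\fsemi,\fsup)\ge\varepsilon/2\}$. When $\hat\theta=\theta$, the supervised scores are optimal under $\PP_\theta$ given the observed data, because $\Gamma(1/2)=[-1,1]$. As in Theorem~\ref{thm:lower}, Lemmas~\ref{lem:change} and~\ref{lem:transfer} give $\PP_0(E)\le\zeta_L(T)$. Next let
\[
E'=\big\{|\err(g,\hat y)-\rho|\le\varepsilon,\ \ \err(\fsemi,\hat y)\ge3\rho-2\rho^2-\varepsilon\big\}.
\]
Under $\PP_{\theta'}$ the labeling is deterministic, and it equals $\hat y$ when $\hat\theta'=\theta'$. If no labeling as in the theorem existed, we would have $\PP_{\theta'}(E',\ \hat\theta'=\theta')\le\delta_L$ for all $\theta'$, and so $\PP_0(E')\le\zeta'_L(T')$. But $A\subseteq E\cup E'$, which contradicts the choice of $T$ and $T'$.
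\end{proof}

\section{Examples}\label{sec:examples}

By symmetry, $\psi(\eta,m)=\psi(1-\eta,1-m)$, so we may take $\eta\le1/2$. Let $q_B$ be the limit of the responsibility \eqref{eq:resp} as $s\uparrow B$. For the error rate and for all five losses tabulated by \citet{Krijthe2018},
\begin{equation}\label{eq:closed}
\psi(\eta,m)=\phi(B)+\Delta\big(\eta+(1-2\eta)\min\{1,m/q_B\}\big).
\end{equation}
The supplementary material contains the derivation, and Table~\ref{tab:price} lists the resulting prices for $r=0$.

\begin{table}[ht]
\centering
\small
\caption{The price of safety at local Bayes error $\eta>0$. The last two rows describe the Bayes loss and the price as $B\to\infty$.}
\label{tab:price}
\medskip
\begin{tabular}{lllll}
\toprule
\textbf{Name} & $\phi(s)$ on $[-B,B]$ & $q_B$ & \textbf{Bayes loss} & \textbf{Price} $\psi(\eta,\eta)$\\
\midrule
Error rate & $(1-s)/2$ & $1/2$ & $\eta$ & $3\eta-4\eta^2$\\
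Hinge, absolute & $1-s$ & $1/2$ & $2\eta$ & $6\eta-8\eta^2$\\
Quadratic & $(1-s)^2$ & $1$ & $4\eta(1-\eta)$ & $8\eta(1-\eta)$\\
Logistic & $\log(1+e^{-s})$ & $(1+e^{-B})^{-1}$ & entropy of $\eta$ & $\sim2B\,\eta(1-\eta)$\\
Exponential & $e^{-s}$ & $(1+e^{-2B})^{-1}$ & $2\sqrt{\eta(1-\eta)}$ & $\sim2e^B\eta(1-\eta)$\\
\bottomrule
\end{tabular}
\end{table}

For example, if $10\%$ of the labels are flipped at random, every supervised learner can be safely brought to an error of at most $26\%$. No smaller number can be promised.

For any loss, taking $Q\in\{0,1\}$ shows that $\psi(\eta,\eta)\ge\eta\,\ell(B,\eta)+(1-\eta)\,\ell(-B,\eta)$. This exceeds the Bayes loss whenever $\eta\notin\{0,\frac12,1\}$, since $B$ and $-B$ are then not both optimal. So if such values of $\eta$ have positive probability, there are supervised learners for which no safe learner is consistent. On noise-free problems, in contrast, $\Psi_0(P)=\phi(B)$ is the Bayes loss.

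The exponent $r$ connects these results to pessimistic safety. For the error rate with constant local Bayes error $\eta<1/2$, Jensen's inequality and \eqref{eq:closed} give
\[
\Psi_r(P)=\eta+2(1-2\eta)\,m_r,\qquad m_r=\max\{m\le\tfrac12:\kl(\eta,m)\le r\}.
\]
The price rises continuously from $3\eta-4\eta^2$ at $r=0$ to $1-\eta$, the error of the worst classifier, at $r=\kl(\eta,\frac12)\le\log2$. In this sense $\delta=2^{-L}$ is already as restrictive as $\delta=0$.

\section{Discussion}\label{sec:discussion}

The closest earlier work is that of \citet{Krijthe2018}, from which we take the transductive comparison, the responsibilities \eqref{eq:resp} and the form of \eqref{eq:minimax}. Apart from $\delta$, our setting differs from theirs in two ways. We compare losses without the regularization term. We also allow any vector of scores as output, which is a linear classifier whenever the feature vectors are linearly independent. Their positive results for the quadratic and absolute losses use scores outside $[-1,1]$, and in our setting clipping accounts for these. What remains is governed by $\psi$. The hinge loss, although decreasing, has a bounded price like the quadratic loss. The logistic loss does not.

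Several ideas in the upper bounds have precedents. \citet{Balsubramani2015} solve a minimax game over the labelings of unlabeled data that satisfy constraints estimated from labeled data. \citet{VanParys2021} show that relative entropy balls are optimal for decisions that must hold with exponential confidence. \citet{Schuurmans1997} and \citet{Kaariainen2005} combine unlabeled data with the triangle inequality, and the former obtains a factor of three for model selection. That reasoning gives $3\rho$ in place of $3\rho-2\rho^2$ in Theorem~\ref{thm:uniform}. Theorem~\ref{thm:uniformlower} shows that the factor of three is inherent in safety, and Lemma~\ref{lem:replica} supplies the exact curve. The lemma is analogous to the positivity of overlaps in spin glasses \citep{Talagrand2003}. The guarantee of \citet{Li2015} requires the true labeling to be among the candidates. In Theorem~\ref{thm:uniform}, safety does not depend on the candidates being any good.

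The sampling rule \eqref{eq:rule} is the Gumbel-max construction \citep{Papandreou2011}, and our use of it was suggested by the Poisson functional representation of \citet{LiElGamal2018}. \citet{Grunwald2007} and \citet{Manoj2023} showed that related minimum description length rules can overfit by an amount that depends on the noise level. \citet{Gastpar2024} use large families of nearly orthogonal labelings to show that the error of certain learners cannot be estimated. To our knowledge, it was not known that such overfitting cannot be removed safely, or that it marks exactly the level to which everything worse can be reduced.

Other notions of safety compare variances or expected losses. \citet{Sokolovska2008} and \citet{Xu2025} give asymptotic guarantees of this kind, and \citet{Mani2025} show that such guarantees can fail in finite samples. These results concern particular estimators and do not control the comparison on the dataset at hand. Proposition~\ref{prop:needed} also complements \citet{BenDavid2008}, who argue that unlabeled data do little for worst-case sample complexity unless assumptions are made. Under a safety requirement, they can make the difference between error zero and error one.

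Our results have limits. The price is a worst case over supervised learners, and the regularizer in Proposition~\ref{prop:erm} is built for the purpose. For a specific learner, such as one of low capacity, a safe method can do better. The matching bounds assume $U/L\to\infty$, and we make no claim of optimality when $\delta$ is of order $L^{-1/2}$ or larger. Finally, the learner in Theorem~\ref{thm:uniform} solves a game of exponential size, and we do not know whether it can be made efficient.

\section{Conclusion}

Once a small fraction of labeled subsets is exempted, safe semi-supervised learning is possible for decreasing losses without assumptions on the labels, and we have determined how far it can go. For failure probabilities between $o(L^{-1/2})$ and $e^{-o(L)}$, a safe learner can bring the implied responsibilities of any classifier in line with the local class frequencies. In the worst case it can do no more. On noise-free problems this is enough to reach the Bayes loss. On noisy problems a gap generally remains, whose size Corollary~\ref{cor:price} gives exactly.

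\begin{thebibliography}{99}
\small

\bibitem[Balsubramani and Freund(2015)]{Balsubramani2015}
A.~Balsubramani and Y.~Freund. Optimally combining classifiers using unlabeled data. In \emph{COLT}, 2015.

\bibitem[Ben-David et~al.(2008)]{BenDavid2008}
S.~Ben-David, T.~Lu, and D.~P\'al. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In \emph{COLT}, 2008.

\bibitem[Cover and Hart(1967)]{Cover1967}
T.~Cover and P.~Hart. Nearest neighbor pattern classification. \emph{IEEE Transactions on Information Theory}, 13(1), 1967.

\bibitem[Cozman and Cohen(2006)]{Cozman2006}
F.~Cozman and I.~Cohen. Risks of semi-supervised learning. In \emph{Semi-Supervised Learning}. MIT Press, 2006.

\bibitem[Gastpar et~al.(2024)]{Gastpar2024}
M.~Gastpar, I.~Nachum, J.~Shafer, and T.~Weinberger. Which algorithms have tight generalization bounds? arXiv:2410.01969, 2024.

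\bibitem[Gr\"unwald and Langford(2007)]{Grunwald2007}
P.~Gr\"unwald and J.~Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. \emph{Machine Learning}, 66, 2007.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem[K\"a\"ari\"ainen(2005)]{Kaariainen2005}
M.~K\"a\"ari\"ainen. Generalization error bounds using unlabeled data. In \emph{COLT}, 2005.

\bibitem[Krijthe and Loog(2018)]{Krijthe2018}
J.~H. Krijthe and M.~Loog. The pessimistic limits and possibilities of margin-based losses in semi-supervised learning. In \emph{NeurIPS}, 2018. arXiv:1612.08875.

\bibitem[Li and El~Gamal(2018)]{LiElGamal2018}
C.~T. Li and A.~El~Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory}, 64(11), 2018.

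\bibitem[Li and Zhou(2015)]{Li2015}
Y.-F. Li and Z.-H. Zhou. Towards making unlabeled data never hurt. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 37(1), 2015.

\bibitem[Loog(2016)]{Loog2016}
M.~Loog. Contrastive pessimistic likelihood estimation for semi-supervised classification. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 38(3), 2016.

\bibitem[Mani et~al.(2025)]{Mani2025}
P.~Mani, P.~Xu, Z.~C. Lipton, and M.~Oberst. No free lunch: Non-asymptotic analysis of prediction-powered inference. arXiv:2505.20178, 2025.

\bibitem[Manoj and Srebro(2023)]{Manoj2023}
N.~S. Manoj and N.~Srebro. Interpolation learning with minimum description length. arXiv:2302.07263, 2023.

\bibitem[Papandreou and Yuille(2011)]{Papandreou2011}
G.~Papandreou and A.~Yuille. Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models. In \emph{ICCV}, 2011.

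\bibitem[Schuurmans(1997)]{Schuurmans1997}
D.~Schuurmans. A new metric-based approach to model selection. In \emph{AAAI}, 1997.

\bibitem[Sion(1958)]{Sion1958}
M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8(1), 1958.

\bibitem[Sokolovska et~al.(2008)]{Sokolovska2008}
N.~Sokolovska, O.~Capp\'e, and F.~Yvon. The asymptotics of semi-supervised learning in discriminative probabilistic models. In \emph{ICML}, 2008.

\bibitem[Talagrand(2003)]{Talagrand2003}
M.~Talagrand. \emph{Spin Glasses: A Challenge for Mathematicians}. Springer, 2003.

\bibitem[Van~Parys et~al.(2021)]{VanParys2021}
B.~Van~Parys, P.~Mohajerin~Esfahani, and D.~Kuhn. From data to decisions: Distributionally robust optimization is optimal. \emph{Management Science}, 67(6), 2021.

\bibitem[Xu et~al.(2025)]{Xu2025}
Z.~Xu, D.~Witten, and A.~Shojaie. A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741, 2025.

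\end{thebibliography}

\newpage
\section*{Supplementary Material}

\subsection*{Proof: Proposition~\ref{prop:erm}}

\begin{proof}
We use the cells, the prior and the fixed $T$ from the proof of Theorem~\ref{thm:lower}. Let $\chi(x)$ be the indicator vector of the cell of $x$, so that $w_c$ is the score on cell $c$. It suffices to reproduce the learner of that proof on samples whose labeled objects lie in distinct cells and have $p_\nu>0$.

For $s<B$, the difference $\ell(B,q)-\ell(s,q)$ is strictly decreasing in $q$. Recall that if the prior of a cell has two pairs, they differ in both coordinates. So a pair with score $B$ has the strictly larger responsibility, and likewise a pair with score $-B$ has the strictly smaller one.

For a label $z$, let $b_c(z)=b(z|Q)$ if the prior of cell $c$ contains a pair $(Q,zB)$, and let $b_c(z)=2$ otherwise. For $\theta=(Q_c,F_c)_c$ put
\[
\kappa_\theta(c,z)=\log\frac{b_c(z)}{b(z|Q_c)}\in[0,\infty].
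\]
By the previous paragraph, $\kappa_\theta(c,z)=0$ exactly when $F_c=zB$.

For each $\theta$ and each labeling $(z_c)_{c\in C}$ of a set $C$ of cells, form the vector that equals $z_cB$ on $C$ and $F_c$ elsewhere. Give it the cost
\[
\log T_\theta+\sum_{c\in C}\kappa_\theta(c,z_c).
\]
Call the vectors of finite cost \emph{atoms}. Let $\Omega(w)$ be the least average cost of a convex combination of atoms that equals $w$, and $+\infty$ if there is none. This function is convex, and it is finite on a polytope of vectors with entries in $[-B,B]$.

Say that an atom $v$ \emph{fits} the sample if $v_{c_i}=y_iB$ for all $i\in S$. For such an atom and each $i\in S$, either $c_i\in C$ and $z_{c_i}=y_i$, or $F_{c_i}=y_iB$ and $\kappa_\theta(c_i,y_i)=0$. Its cost is therefore at least
\[
\log T_\theta+\sum_{i\in S}\kappa_\theta(c_i,y_i)=\log T_\theta-\log p_\theta+\sum_{i\in S}\log b_{c_i}(y_i).
\]
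Equality holds exactly when $v_c=F_c$ on all other cells. The last sum does not depend on $\theta$. So the cheapest fitting atoms all equal the vector $w^\ast$ returned by the learner of Theorem~\ref{thm:lower}.

Let $-\sigma<0$ be the left derivative of $\phi$ at $B$, so that $\phi(s)\ge\phi(B)+\sigma(B-s)$ on $[-B,B]$. If $w=\sum_v\alpha_vv$ is a cheapest representation of $w$, the objective at $w$ is at least
\[
\sum_v\alpha_v\Big(L\phi(B)+\sigma\sum_{i\in S}(B-y_iv_{c_i})+\lambda\,\mathrm{cost}(v)\Big),
\]
with equality at $w^\ast$. The middle term vanishes for atoms that fit and is positive for all others. There are finitely many atoms, and finitely many patterns of cells and labels. Hence one sufficiently small $\lambda>0$ ensures, for all the samples considered, that only atoms equal to $w^\ast$ minimize the bracket. Then $w^\ast$ is the unique minimizer of the objective.
\end{proof}

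\subsection*{Proof: Equation~\eqref{eq:closed}}

\begin{proof}
We have $\ell(-B,\eta)=\phi(B)+\Delta\eta$ and $\ell(B,\eta)=\phi(B)+\Delta(1-\eta)$. Also, $B\in\Gamma(q)$ exactly when $q\ge q_B$. If $m\le q_B$, the right-hand side of \eqref{eq:closed} is attained by mixing the pairs $(0,-B)$ and $(q_B,B)$. If $m>q_B$, it is attained by the pair $(m,B)$.

The right-hand side is concave in $m$, so it remains to show that it is at least $\ell(s,\eta)$ for all $s\in\Gamma(m)$. Both quantities are affine in $\eta$, so we need only check $\eta=1/2$ and $\eta=0$. At $\eta=1/2$ the claim holds because $\ell(\cdot,\frac12)$ is convex and even. At $\eta=0$, since $\phi(-s)-\phi(B)\le\Delta$, it reduces to
\[
\phi(-s)-\phi(B)\le\Delta\,m/q_B.
\]
For $s=B$ this follows from $m\ge q_B$. For $s\le0$ it follows from
\[
\phi(-s)\le\ell(s,m)\le\ell(-B,m)=\phi(B)+\Delta m.
\]
For $0<s<B$ we have $m=q(s)$. The ratio $(\phi(-s)-\phi(B))/q(s)$ tends to $\Delta/q_B$ as $s\uparrow B$, so it suffices that this ratio is increasing. For the error rate and the hinge, absolute and quadratic losses, it is a positive multiple of $1+s$. For the logistic loss it is $-\log(1-m)/m-\phi(B)/m$, which increases with $m=q(s)$. For the exponential loss it is $2\cosh s-e^{-B}(1+e^{-2s})$, which increases for $s>0$.
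\end{proof}

\end{document}
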